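\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathrm{Re}\,}
\newcommand{\Imag}{\mathrm{Im}\,}
\newcommand{\kv}{\kappa_\mathrm{v}}
\newcommand{\ks}{\kappa_\mathrm{s}}
\newcommand{\Wv}{W_\mathrm{v}}
\newcommand{\Ws}{W_\mathrm{s}}
\newcommand{\Kv}{\mathcal{K}_\mathrm{v}}
\newcommand{\Ks}{\mathcal{K}_\mathrm{s}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ring}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pv}{\mathrm{p.v.}\,}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\qed}{\hfill\rule{2.3mm}{2.3mm}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Long-time validity of the neural field equation for finite rings of quadratic integrate-and-fire neurons with synaptic and gap junction coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}


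\begin{abstract}
We study a noiseless ring of $N$ quadratic integrate-and-fire neurons with independent Lorentzian excitabilities, coupled by pulses and by gap junctions understood as principal values. We prove that, almost surely and after a transient, the network is close to a solution of its neural field equation in every window of fixed length up to time $N^\beta$. Any $\beta<1$ is allowed for smooth coupling kernels, and any $\beta<1/2$ for Lipschitz ones. The initial voltages must satisfy a moment bound and be independent of the excitabilities, but neither weak coupling nor stability is assumed. It follows that an asymptotically stable pattern persists for this long if the network starts from a Lorentzian state in its basin. The theorem admits bounded, spatially regular external inputs that depend on the excitabilities, and in this generality the exponent one is optimal. The proof uses a self-consistency equation for arbitrary time dependence, which also covers lurching waves.
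\end{abstract}

\maketitle

\section{Introduction}

Neural field equations replace a large population of spiking cells by a few macroscopic variables at each point in space. For quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity they can be obtained from the network itself~\cite{OA08,MPR15,Lai15,MP20}, and their attractors are then taken as predictions of what the network does in the long run. For a ring with synaptic and gap junction coupling, Omel'chenko and Laing~\cite{OL24} numerically found bumps, standing waves, travelling waves, lurching waves and chaotic states. They described the first three by self-consistency equations: one prescribes the input, computes the response, and asks that the response reproduce the input (see also~\cite{LO23,OL26}). For lurching waves they left the construction of the response open.

Every such prediction involves an exchange of limits. The field equation, and the arguments that Lorentzian states are attracting~\cite{OA09,PD16}, concern an infinite network, whereas one observes a finite network for a long time. The exact reductions do not apply to finitely many nonidentical units~\cite{BGLM20}. Even for smooth interactions, the standard mean-field estimates~\cite{Dob79,Lan05} lose a factor $e^{Ct}$ and expire at times of order $\log N$. The corresponding difficulty for the Kuramoto model is discussed in~\cite{Str00}. Longer times have been reached in the presence of noise~\cite{LP17,Cop19}, for identical units that synchronize completely~\cite{CLP26}, and for Hamiltonian particles near equilibrium~\cite{CR07,DSR19}. We know of no such result for noiseless heterogeneous networks in oscillating, travelling or chaotic regimes.

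In this paper we prove one for the network of~\cite{OL24}. Suppose that the kernels have $r\ge1$ bounded derivatives, that the excitabilities are independent and Lorentzian, and that the initial voltages are independent of them and satisfy a moment bound. Theorem~\ref{T:main} states that the field equation describes the network in all windows of fixed length between an initial transient and time $N^\beta$, for any $\beta<r/(r+1)$. Theorem~\ref{T:stable} deduces that asymptotically stable patterns, started from Lorentzian data in their basin, persist for this long. Theorem~\ref{T:main} also tolerates external inputs adapted to the particular network. Theorem~\ref{T:sharp} shows that, already without coupling, vanishingly small inputs of this kind can invalidate the field equation at times of order $N$.

The idea is to apply self-consistency to the finite network. We regard the recurrent input as arbitrary and prove a law of large numbers for all inputs at once. Individual trajectories may be exponentially sensitive to the input. However, a neuron's phase increases with its excitability, so a small change of input is dominated by a small shift of excitability, and the \emph{average} effect of that shift grows only linearly in time. The tools are classical: Sturm comparison, bracketing and metric entropy~\cite{vdVW96,KT59}, quasi-derivatives for singular potentials~\cite{SS99}, and the Weyl function~\cite{JM82}.

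Section~\ref{S:model} defines the model and its solutions. Section~\ref{S:methods} contains the self-consistency equation, bounds for the network and the law of large numbers. The three theorems are stated and proved in Sec.~\ref{S:results}, and Sec.~\ref{S:disc} discusses their limits. The facts we need about a single Riccati equation are proved in the Appendix.

\section{Model and its solutions}
\label{S:model}

Let $\Ring=\RR/2\pi\mathbb{Z}$, $\ell=2\pi/N$ and $x_j=j\ell$. With an external input $I_N$ added, the network of~\cite{OL24} is
\begin{align}
\dot V_j={}&\eta_j+V_j^2+\kv\ell\sum_{k=1}^N\Wv(x_j-x_k)(V_k-V_j)\nonumber\\
&+\ks\ell\sum_{k=1}^N\Ws(x_j-x_k)\sum_m\delta(t-T_k^m)+I_N(x_j,t),\qquad t\ge0.
\label{network}
\end{align}
At its spike times $T_j^m$ the voltage $V_j$ passes from $+\infty$ to $-\infty$. The associated field equation is
\begin{equation}
\partial_tu=\gamma-\kv u+i\Big[\eta_0+\kv\Kv\Imag u+\frac{\ks}{\pi}\Ks\Real u+I-u^2\Big],
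\label{field}
\end{equation}
where $\Kv$ and $\Ks$ are the convolutions on $\Ring$ with $\Wv$ and $\Ws$. The firing rate is $\Real u/\pi$ and the mean voltage is $\Imag u$. We treat~(\ref{field}) as a differential equation in $C(\Ring)$, and call a solution \emph{entire} if it exists for all $t\in\RR$ and has $\Real u\ge0$.

Let $\HH$ be the upper half-plane and $\overline{\HH}$ its closure in the Riemann sphere. Write $P_z$ for the Lorentzian law with centre $\Real z$ and half-width $\Imag z$, and put $P_z=\delta_z$ for real $z$. The coupling strengths $\kv,\ks\in\RR$ are arbitrary. We assume the following.
\begin{enumerate}
\item[(A1)] The kernels belong to $X=W^{r,\infty}(\Ring)$ for an integer $r\ge1$, and $\int\Wv=1$.
\item[(A2)] The excitabilities $\eta_1,\eta_2,\dots$ are independent with law $P_{\eta_0+i\gamma}$, where $\gamma>0$.
\item[(A3)] The initial voltages are real numbers, which may depend on $N$ but not on the excitabilities, and $\sup_NN^{-1}\sum_j|V_j(0)|^{1/2}<\infty$.
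\item[(A4)] The inputs are real and measurable, and $\|I_N(\cdot,t)\|_X\le I_*$ for a fixed $I_*$. They may depend on the excitabilities in any way.
\end{enumerate}
The truncated Gaussian kernels of~\cite{OL24}, with $\Wv$ normalized, satisfy (A1) with $r=1$. Wrapped Gaussians satisfy it for every $r$.

Gap junctions transmit the nonintegrable divergence of a spiking voltage, so~(\ref{network}) needs an interpretation. We use the principal value, which is the convention for symmetric threshold and reset~\cite{MPR15,MP20}. To make this precise, put
$$
\kappa_N=\kv\ell\sum_k\Wv(x_k),\quad v_j=V_j-\frac{\kappa_N}{2},\quad E_j=\eta_j+\frac{\kv^2}{4},\quad \zeta=\eta_0+\frac{\kv^2}{4}+i\gamma .
$$
Note that $\kappa_N\to\kv$. After absorbing the vanishing constant $(\kappa_N^2-\kv^2)/4$ into $I_N$, we can write~(\ref{network}) as $\dot v_j=v_j^2+E_j+F_N(x_j,t)$, where
\begin{gather*}
F_N=\kv\Kv\Real q_N+\frac{\ks}{\pi}\Ks\Imag q_N+I_N,\\
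q_N=\ell\sum_j\delta(x-x_j)\sigma_j(t),\qquad \sigma_j=\pv v_j+i\pi\sum_m\delta(t-T_j^m).
\end{gather*}
These quantities are set to zero for $t<0$. Likewise, $q=i\overline u-\kv/2$ transforms~(\ref{field}) into
\begin{equation}
\partial_tq=q^2+\zeta+\kv\Kv\Real q+\frac{\ks}{\pi}\Ks\Imag q+I.
\label{fieldq}
\end{equation}

If the total input of a neuron is written as $\dot H+H$, then $w=v-H$ satisfies
\begin{equation}
\dot w=(w+H)^2+H+E.
\label{riccati}
\end{equation}
For real $H\in L^4_\loc$ this equation has a global flow on the Riemann sphere; see the Appendix. For real $E$ and $w=\tan(\theta/2)$ it becomes
\begin{equation}
\dot\theta=1-\cos\theta+2H\sin\theta+(H^2+H+E)(1+\cos\theta).
\label{phase}
\end{equation}
The spikes are the times $T^m$ at which $w=\infty$. The \emph{output} of the neuron is $\sigma=\pv(w+H)+i\pi\sum_m\delta(t-T^m)$, cut off to $t\ge0$.

A \emph{solution of the network} is a family $Y_1,\dots,Y_N\in L^4_\loc(\RR)$, vanishing for $t<0$, with the following property. If
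\begin{equation}
H_N(x,t)=\ell\sum_k\Big[\kv\Wv(x-x_k)\Real Y_k+\frac{\ks}{\pi}\Ws(x-x_k)\Imag Y_k\Big]+\int_0^te^{s-t}I_N(x,s)\,ds,
\label{HN}
\end{equation}
then $\dot Y_j+Y_j$ is the output $\sigma_j$ of~(\ref{riccati}) with $H=H_N(x_j,\cdot)$, $E=E_j$ and $w(0)=v_j(0)$. Thus $\partial_tH_N+H_N=F_N$. Between spikes this is the ordinary equation~(\ref{network}), and for $\kv=0$ it is the usual pulse-coupled network. Replacing $\dot H+H$ by $\dot H+\mu H$ changes $H$ and $w$ by opposite absolutely continuous functions and gives the same voltages. Hence the definition does not depend on the unit of time. We prove below that solutions exist. Our results apply to every solution, so uniqueness is not needed.

The quantity to be compared with $u$ is the empirical field
$$
u_N=\ell\sum_j\delta(x-x_j)\Big[\pi\sum_m\delta(t-T_j^m)+i\,\pv V_j(t)\Big].
$$
We say that \emph{the network seen from $t_N$ converges to $u$} on an open time interval $J$ if, as distributions on $\Ring\times J$ and for every $\psi\in C_c(\RR)$,
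\begin{equation}
u_N(x,t_N+t)\to u(x,t),\qquad \ell\sum_j\delta(x-x_j)\psi\big(V_j(t_N+t)\big)\to\int\psi\,dP_{i\overline{u}(x,t)} .
\label{conv}
\end{equation}
So the firing rate and mean voltage converge, and the local voltage distribution becomes Lorentzian. We say that the initial voltages \emph{have profile} $u_0\in C(\Ring)$, where $\Real u_0\ge0$, if $\ell\sum_j\delta_{(x_j,V_j(0))}$ converges weakly to $dx\,P_{i\overline{u}_0(x)}(dV)$.

Finally, let $\|H\|_*=\sup_t\|H\|_{L^4(t,t+1)}$. We denote by $\mathcal H$ the set of real measurable $H(x,t)$ for which the function $t\mapsto\|H(\cdot,t)\|_X$ has $\|\cdot\|_*$ norm at most one.

\section{Analytical methods}
\label{S:methods}

\subsection{Self-consistency for arbitrary patterns}

By Proposition~\ref{P:weyl} in the Appendix, Eq.~(\ref{riccati}) with $E=\zeta$ has exactly one solution $m[H]$ that stays in $\overline{\HH}$ for all real $t$. No periodicity is required. This supplies the response operator sought in~\cite{OL24}.

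\begin{proposition}
\label{P:sc}
For every bounded continuous real $F$ on $\Ring\times\RR$, the equation $\partial_tu=\gamma+iF-\kv u-iu^2$ has exactly one entire solution $\mathcal U[F]$. It is bounded and continuous. For $I=0$, the map $F\mapsto\mathcal U[F]$ is a bijection from the bounded continuous solutions of
\begin{equation}
F=\eta_0+\kv\Kv\Imag\mathcal U[F]+\frac{\ks}{\pi}\Ks\Real\mathcal U[F]
\label{sc}
\end{equation}
onto the bounded entire solutions of~(\ref{field}). Lurching waves, $u(x+\chi,t+T)=u(x,t)$, correspond exactly to solutions with $F(x+\chi,t+T)=F(x,t)$.
\end{proposition}

{\bf Proof:} Put $H(x,t)=\int_{-\infty}^te^{s-t}(F(x,s)-\eta_0-\kv^2/2)\,ds$. Then $w=i\overline u-\kv/2-H$ solves~(\ref{riccati}) with $E=\zeta$, and Proposition~\ref{P:weyl} gives existence, uniqueness, boundedness and continuity. Comparison with~(\ref{field}) gives the bijection. By uniqueness $\mathcal U$ commutes with translations in $x$ and $t$, and so do $\Kv$ and $\Ks$. Hence $F$ and $u$ have the same translational symmetries.~\qed

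\begin{remark}
\label{R:compact}
The set $\mathcal B_M$ of entire solutions of~(\ref{field}) with $I=0$ and $|u|\le M$ is compact for locally uniform convergence. Indeed, it is closed, and the corresponding functions $H$ are uniformly bounded and uniformly Lipschitz in $(x,t)$. The Arzel\`a--Ascoli theorem and the continuity of $m$ then apply.
\end{remark}

\subsection{Bounds for the finite network}

The change of units $V(t)\mapsto\mu^{-1}V(t/\mu)$ preserves the form of~(\ref{network}) and~(\ref{field}). It divides $\kv$, $\ks$ and $V_j(0)$ by $\mu$, and it divides $\eta_j$, $\eta_0$, $\gamma$ and $I_N$ by $\mu^2$. We use it to obtain bounds at any coupling strength.

\begin{proposition}
\label{P:bound}
For every $N$ and all excitabilities the network has a solution. After a deterministic change of units, the following holds almost surely. There is $N_0$ such that $H_N\in\mathcal H$ for all $N\ge N_0$, all inputs and all solutions. Moreover, the translates $H_N(\cdot,n+\cdot)$ with $N\ge N_0$ and $n=0,1,\dots$ form a relatively compact set in $L^4_\loc(\RR;C(\Ring))$.
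\end{proposition}

{\bf Proof:} Put $B_j=\sqrt{1+|E_j|}+\log(1+|v_j(0)|)$. Since $\EE|E_j|^{3/4}<\infty$, the strong law of large numbers and (A3) give a deterministic $C$ such that
\begin{equation}
\limsup_{N\to\infty}\frac1N\sum_jB_j^{3/2}\le C\quad\mbox{almost surely}.
\label{moment}
\end{equation}
Let $C_1$ be the absolute constant in Proposition~\ref{P:real}(iv), and consider the condition
\begin{equation}
C_1\big(|\kv|\|\Wv\|_X+|\ks|\|\Ws\|_X\big)\,\ell\sum_jB_j+\sup_t\|I_N(\cdot,t)\|_X\le\frac12 .
\label{small}
\end{equation}
Changing units with $\mu\ge1$ does not increase $B_j$. So a large $\mu$ achieves~(\ref{small}) for any one network, and by~(\ref{moment}) a deterministic $\mu$ achieves it almost surely for all large $N$.

Assume~(\ref{small}). Consider the closed convex set of families $(Y_j)$ in $L^4_\loc$ that vanish for $t<0$ and satisfy $\|Y_j\|_*\le C_1B_j$. On this set,~(\ref{HN}) gives $H_N\in\frac12\mathcal H$. By Proposition~\ref{P:real}(iv), computing the outputs for this $H_N$ and solving $\dot Y_j+Y_j=\sigma_j$ maps the set continuously into a relatively compact subset of itself. The Schauder--Tychonoff theorem yields a solution.

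For any solution, let $n(\tau)$ be the $\|\cdot\|_*$ norm of $\|H_N(\cdot,t)\|_X\mathbf 1_{t\le\tau}$. It is continuous and $n(0)=0$. If $n(\tau)\le1$, then Proposition~\ref{P:real}(iv), applied to $H_N\mathbf 1_{t\le\tau}$, and~(\ref{small}) give $n(\tau)\le1/2$. Thus $n(\tau)\le1/2$ for all $\tau$.

It suffices to check compactness on unit intervals. The terms of~(\ref{HN}) with $B_k\le A$ add up to $2\pi$ times a convex combination of zero and functions
$$
\kv\Wv(\cdot-y)\Real Y+(\ks/\pi)\Ws(\cdot-y)\Imag Y,
$$
where $y\in\Ring$ and, by Proposition~\ref{P:real}(iv), $Y$ ranges over a compact subset of $L^4(0,1)$. The closed convex hull of a compact set is compact. By~(\ref{moment}), the terms with $B_k>A$ have total norm $O(A^{-1/2})$, uniformly in $N$. The last term of~(\ref{HN}) is uniformly bounded and Lipschitz in $(x,t)$. The translates are therefore totally bounded.~\qed

\subsection{A law of large numbers for all inputs}

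For $H\in\mathcal H$, let $\theta_j^H(t,E)\in\RR$ solve~(\ref{phase}) with input $H(x_j,\cdot)$ and initial value $2\arctan v_j(0)$. The phase of neuron $j$ in the network is $\theta_j^{H_N}(t,E_j)$. These phases are dependent, because $H_N$ depends on all the excitabilities. The supremum over $H$ in the next statement makes this harmless.

\begin{proposition}
\label{P:lln}
Let $0<\beta<r/(r+1)$. Almost surely, for every $f\in C_c(\Ring\times\RR\times\Ring)$,
$$
\sup_{H\in\mathcal H}\ \max_{n}\ \bigg|\frac1N\sum_{j=1}^N\Big[f\big(x_j,E_j,\theta_j^H(n,E_j)\big)-\int f\big(x_j,E,\theta_j^H(n,E)\big)\,dP_\zeta(E)\Big]\bigg|\to0,
$$
where $n$ runs over the integers in $[0,N^\beta]$.
\end{proposition}

{\bf Proof:} By separability it is enough to treat one real $f$ that satisfies $|f|\le1$, is $1$-Lipschitz in $\theta$, and vanishes for $|E|>A$. Constants may depend on $A$. Choose $\alpha>1/r$ with $\beta(1+\alpha)<1$.

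\emph{Step 1: time-one maps.} Let $\mathcal M$ be the set of time-one maps $\Phi(x,E,\theta)$ of~(\ref{phase}), for $H\in\mathcal H$ and $|E|\le A+1$. Each $\Phi$ is increasing in $\theta$, and $\Phi-\theta$ is $2\pi$-periodic in $\theta$. The right side of~(\ref{phase}) and its derivatives, of order at most $r$ in $x$, are bounded by $C(1+\|H(\cdot,t)\|_X^2)$, whose integral over a unit interval is at most $2C$. Gronwall's inequality for the variational equations gives, uniformly on $\mathcal M$,
\begin{equation}
|\Phi-\theta|+|\partial_x^r\Phi|\le C,\qquad|\partial_E^k\Phi|+|\partial_\theta^k\Phi|\le C_k\quad(k\ge1).
\label{smooth}
\end{equation}
The variational equation for $E$ also gives $\partial_E\Phi\ge e^{-C}\int_0^1(1+\cos\theta)\,dt$. Here $1+\cos\theta=2/(1+w^2)$, and Proposition~\ref{P:real}(ii) shows that $|w|\le C$ on at least half of the interval. Hence
\begin{equation}
\partial_E\Phi\ge c_0>0\quad\mbox{for all }\Phi\in\mathcal M.
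\label{twist}
\end{equation}

\emph{Step 2: a finite net.} Take a grid with steps of order $h^{1/r}$ in $x$ and $h^{1/k}$ in $E$ and $\theta$. Piecewise polynomial interpolation in each variable and~(\ref{smooth}) show that two elements of $\mathcal M$ that differ by at most $h$ on the grid differ by at most $Ch$ everywhere. There are $O(h^{-1/r-2/k})$ grid points, with $O(1/h)$ possible rounded values at each. Take $k$ so large that $1/r+2/k<\alpha$, and rescale $h$ by a constant. We obtain, for $0<h\le1$, a set $\mathcal N\subset\mathcal M$ with
$$
\log|\mathcal N|\le Ch^{-\alpha}
$$
that approximates every element of $\mathcal M$ uniformly to within $c_0h$. By~(\ref{twist}), for every $\Phi\in\mathcal M$ there is $\Psi\in\mathcal N$ such that
\begin{equation}
\Psi(x,E-h,\theta)\le\Phi(x,E,\theta)\le\Psi(x,E+h,\theta)\quad\mbox{for }|E|\le A.
\label{bracket}
\end{equation}

\emph{Step 3: comparison.} Fix $0<\varepsilon<1$, and put $\tau=N^\beta$ and $h=\varepsilon/\tau$. For a word $(\Psi_1,\dots,\Psi_n)$ in $\mathcal N$ with $n\le\tau$, let $\Theta_j(E)$ be the result of applying $\Psi_1(x_j,E,\cdot),\dots,\Psi_n(x_j,E,\cdot)$ in turn to the initial phase of neuron $j$. This function increases with $E$ and stays within $Cn$ of the initial phase.

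Given $H$, choose each $\Psi_i$ by~(\ref{bracket}) for the time-one map on $[i-1,i]$. All maps are increasing in $\theta$, so induction gives
$$
\Theta_j(E-h)\le\theta_j^H(n,E)\le\Theta_j(E+h)\quad\mbox{for }|E|\le A.
$$
The shift $h$ has not grown with $n$. Replacing $\theta_j^H(n,E)$ by $\Theta_j(E)$ therefore changes $f$ by at most
$$
\Delta_j(E)=\min\{2,\Theta_j(E+h)-\Theta_j(E-h)\}\,\mathbf 1_{|E|\le A}.
$$
The density of $P_\zeta$ is at most $1/(\pi\gamma)$, and so
\begin{equation}
\int\Delta_j\,dP_\zeta\le\frac{2h}{\pi\gamma}\big[\Theta_j(A+h)-\Theta_j(-A-h)\big]\le Chn\le C\varepsilon .
\label{width}
\end{equation}

\emph{Step 4: concentration.} Fix a word. By (A3) the functions $\Theta_j$ are deterministic. Each of the two families $f(x_j,E_j,\Theta_j(E_j))$ and $\Delta_j(E_j)$ thus consists of independent variables with values in an interval of length two. By Hoeffding's inequality, both averages are within $\varepsilon$ of their means, except with probability $4e^{-N\varepsilon^2/2}$. The number of words is at most
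$$
(\tau+1)|\mathcal N|^\tau\le\exp\big(C_\varepsilon N^{\beta(1+\alpha)}\big)=e^{o(N)}.
$$
By the Borel--Cantelli lemma, almost surely no word is exceptional for large $N$. Together with~(\ref{width}), this bounds the quantity in the proposition by $(2+2C)\varepsilon$. Now let $\varepsilon\to0$ along a sequence.~\qed

\section{Results}
\label{S:results}

\subsection{Long-term dynamics of the network}

\begin{theorem}
\label{T:main}
Assume (A1)--(A4) and let $0<\beta<r/(r+1)$. There are a constant $M$ and an event of probability one on which the following statements hold for all inputs and all solutions of the network.

(i) Let $t_N\to\infty$ with $t_N\le N^\beta$. Every subsequence has a further subsequence along which $I_N(\cdot,t_N+\cdot)$ converges weak-$*$ in $L^\infty$ to some $I$, and the network seen from $t_N$ converges on $\RR$ to an entire solution $u$ of~(\ref{field}) with this input. It satisfies $|u|\le M$ and $\Real u\ge1/M$.

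(ii) If the initial voltages have profile $u_0$ and $I_N\to I$ weak-$*$, then the network seen from $0$ converges on $(0,\infty)$ to the solution of~(\ref{field}) with $u(\cdot,0)=u_0$.
\end{theorem}

In (i) the initial voltages need not be Lorentzian, and $t_N$ may depend on the excitabilities.

{\bf Proof:} We use the units of Proposition~\ref{P:bound}; the resulting constant factor in $N^\beta$ is absorbed by increasing $\beta$ slightly. Fix excitabilities for which~(\ref{moment}) and the conclusions of Propositions~\ref{P:bound} and~\ref{P:lln} hold.

(i) Along a subsequence the fractional parts of $t_N$ converge. Convergent shifts preserve convergence of distributions, so we may assume that the $t_N$ are integers. Along a further subsequence the shifted inputs converge to some $I$, bounded and Lipschitz in $x$, and
$$
\widetilde H_N:=H_N(\cdot,t_N+\cdot)\to H\quad\mbox{in }L^4_\loc(\RR;C(\Ring)).
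$$
We show that the limit of the network is $q(x,t)=m[H(x,\cdot)](t)+H(x,t)$.

Take a test function $\varphi(x,t)$ supported in $t>-n_0$, where $n_0$ is an integer. Consider a neuron with input $\widetilde H_N(x,\cdot)$, excitability $E$ and phase $\theta$ at time $-n_0$. Let $f_N(x,E,\theta)$ be the distribution $\pv(w+\widetilde H_N)+i\pi\sum_m\delta(t-T^m)$ tested against $\varphi(x,\cdot)$. Define $f$ in the same way from $H$. By Proposition~\ref{P:real}, these functions are continuous and bounded by $C\sqrt{1+|E|}$, and $f_N\to f$ uniformly on compact sets. With $n=t_N-n_0$, we have
\begin{align}
\langle q_N(\cdot,t_N+\cdot),\varphi\rangle&=\ell\sum_jf_N\big(x_j,E_j,\theta_j^{H_N}(n,E_j)\big)\nonumber\\
&=\ell\sum_j\int f_N\big(x_j,E,\theta_j^{H_N}(n,E)\big)\,dP_\zeta(E)+o(1).
\label{replace}
\end{align}
To justify the second equality, multiply $f_N$ by a continuous cutoff in $E$ equal to one on $[-A,A]$. By~(\ref{moment}), the error in both sums tends to zero as $A\to\infty$, uniformly in $N$. For fixed $A$, replace $f_N$ by $f$ and apply Proposition~\ref{P:lln}.

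In the last integral of~(\ref{replace}) the input $H_N$ is frozen. By Proposition~\ref{P:average} that integral equals
$$
\int\big[w_j^*(t_N+t)+\widetilde H_N(x_j,t)\big]\varphi(x_j,t)\,dt,
$$
where $w_j^*$ solves~(\ref{riccati}) with input $H_N(x_j,\cdot)$, $E=\zeta$ and $w_j^*(0)=v_j(0)$. Since $t_N\to\infty$, Proposition~\ref{P:weyl} gives
$$
w_j^*(t_N+t)-m[H(x_j,\cdot)](t)\to0
$$
uniformly in $j$ and locally uniformly in $t$. The remaining Riemann sum converges, so $q_N(\cdot,t_N+\cdot)\to q$. This is the first limit in~(\ref{conv}), with $i\overline u=q+\kv/2$.

For the second limit, repeat the argument with $f_N=\int\psi(w+\widetilde H_N+\kappa_N/2)\varphi\,dt$. These functions are continuous and bounded, and they converge uniformly on compact sets. Their averages are computed from the law $P_{w_j^*}$ of $w$, given by Proposition~\ref{P:average}.

Passing to the limit in $\partial_tH_N+H_N=F_N$, we find
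\begin{equation}
\partial_tH+H=\kv\Kv\Real q+\frac{\ks}{\pi}\Ks\Imag q+I.
\label{limitH}
\end{equation}
Thus $H$ and $\partial_tH$ are bounded in $L^4((t,t+1);C(\Ring))$ by deterministic constants. Hence $H$ is bounded and absolutely continuous in time. Adding~(\ref{limitH}) to Eq.~(\ref{riccati}) for $m[H]$ gives~(\ref{fieldq}). The bounds on $u$ follow because $H$ is real and $m[H]$ stays in a fixed compact subset of $\HH$.

(ii) Along a subsequence, $H_N\to H$. Put $q_0=i\overline u_0-\kv/2$. By Proposition~\ref{P:lln} with $n=0$, the measure $\ell\sum_j\delta_{(x_j,E_j,v_j(0))}$ converges weakly to $dx\,P_\zeta(dE)P_{q_0(x)}(dv)$. Take a test function $\varphi$ on $\Ring\times\RR$, which need not vanish at $t=0$. By~(\ref{tested}), the tested output of a neuron is continuous in $(H,E,w(0))$, and for neuron $j$ it is bounded by $CB_j$. The uniform integrability~(\ref{moment}) and Proposition~\ref{P:average} therefore give
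$$
q_N\to q=(w^*+H)\mathbf 1_{t>0}\quad\mbox{on }\Ring\times\RR,
$$
where $w^*(x,\cdot)$ solves~(\ref{riccati}) with input $H(x,\cdot)$, $E=\zeta$ and $w^*(x,0)=q_0(x)$. The voltage distribution is treated in the same way. Now~(\ref{limitH}) holds on all of $\RR$, and $H=0$ for $t<0$. Hence $H$ is continuous with $H(\cdot,0)=0$, and $q$ solves~(\ref{fieldq}) with initial value $q_0$. That equation is locally Lipschitz in $C(\Ring)$, so the limit is unique and the whole sequence converges.~\qed

\subsection{Stable patterns}

In this subsection there is no external input. Choose test functions $\varphi_1,\varphi_2,\dots$ on $\Ring\times(0,1)$ whose span is dense in $L^2$. For a set $\mathcal S$ of solutions of~(\ref{field}), put
$$
D_{\mathcal S}(a,t)=\inf_{u\in\mathcal S}\sum_k2^{-k}\min\big\{1,|\langle a(\cdot,t+\cdot)-u,\varphi_k\rangle|\big\}.
$$
This measures the distance from a field $a$ to $\mathcal S$ in the window $(t,t+1)$. Applying Theorem~\ref{T:main}(i) at the times where this distance is largest, we see that almost surely
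\begin{equation}
\sup_{s_N\le t\le N^\beta}D_{\mathcal S}(u_N,t)\to0\quad\mbox{whenever }s_N\to\infty
\label{uniform}
\end{equation}
for $\mathcal S=\mathcal B_M$. The next theorem shows that on this time scale the network does not leave a stable pattern.

\begin{theorem}
\label{T:stable}
Assume (A1)--(A3), let there be no external input, and let $0<\beta<r/(r+1)$. Let $\mathcal A$ be a compact invariant set of~(\ref{field}) in $\{u\in C(\Ring):\Real u\ge0\}$ that is Lyapunov stable and attracts each point of a neighbourhood. Suppose that the initial voltages have a profile $u_0$ attracted to $\mathcal A$. Then, almost surely,~(\ref{uniform}) holds with $\mathcal S$ the set of solutions lying in $\mathcal A$.
\end{theorem}

For example, $\mathcal A$ may consist of the space and time translates of an orbitally asymptotically stable bump, standing wave, travelling wave or lurching wave. It may also be an asymptotically stable chaotic attractor.

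{\bf Proof:} Write $D=D_{\mathcal S}$, and let $U$ be a closed neighbourhood whose points are attracted to $\mathcal A$. The function $D(a,\cdot)$ is continuous, and it converges locally uniformly when $a$ converges as a distribution. For a solution $u$, we have $D(u,t)=0$ exactly when $u(\cdot,t)\in\mathcal A$. By Remark~\ref{R:compact}, for all small $\varepsilon>0$ the conditions $u\in\mathcal B_M$ and $D(u,t)\le\varepsilon$ imply $u(\cdot,t)\in U$.

Fix such an $\varepsilon$. Choose $s$ so that the solution starting from $u_0$ has $D<\varepsilon/2$ for all $t\ge s$. It suffices to show that $D(u_N,t)<\varepsilon$ on $[s,N^\beta]$ for large $N$.

If this fails along a subsequence, let $t_N$ be the first time of failure. Theorem~\ref{T:main}(ii) shows that $t_N\to\infty$. Part (i) then gives $u\in\mathcal B_M$ with $D(u,0)=\varepsilon$ and $D(u,t)\le\varepsilon$ for $t\le0$. The $\alpha$-limit set of $u$ is nonempty, compact, invariant and contained in $U$. Its points are attracted to $\mathcal A$, so it meets $\mathcal A$. Thus $u$ comes arbitrarily close to $\mathcal A$ at negative times. Lyapunov stability forces $u(\cdot,0)\in\mathcal A$, contradicting $D(u,0)=\varepsilon$.~\qed

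\subsection{Failure at times of order $N$}

Let $\kv=\ks=0$, so that $\zeta=\eta_0+i\gamma$. For $I=0$ the only entire solution of~(\ref{field}) is constant, with firing rate $R_*=\pi^{-1}\Real\sqrt\zeta$. By Theorem~\ref{T:main}, after the transient no vanishing spatially uniform input can move the firing rate away from $R_*$ before time $N^\beta$, for any $\beta<1$. This exponent is optimal.

\begin{theorem}
\label{T:sharp}
Assume (A2), and let $\kv=\ks=0$ and $V_j(0)=0$. Fix a real nonzero $\varphi\in C_c^\infty(0,1)$. There are $C_0,c>0$ such that, for any integers $\tau_N\ge C_0N$, almost surely there exist inputs $I_N(t)$, depending on the excitabilities, with $|I_N|\le\tau_N^{-1/2}\log\tau_N$ and
$$
\liminf_{N\to\infty}\bigg|\frac1N\sum_j\sum_m\varphi(T_j^m-\tau_N)-R_*\int\varphi\,dt\bigg|\ge c .
$$
\end{theorem}

{\bf Proof:} Write $\tau=\tau_N$, and let $0<a\le1$ be a constant to be chosen. For $\xi\in\RR^\tau$, use the input equal to $a\xi_n/\sqrt\tau$ on $[n-1,n)$ and to zero after time $\tau$. Let $f_\xi(\eta)=\sum_m\varphi(T^m-\tau)$ for a neuron of excitability $\eta$. The neuron is unforced after time $\tau$, so $|f_\xi(\eta)|\le C\sqrt{1+|\eta|}$.

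\emph{Step 1: symmetrization.} Let $\Xi$ be the cube $\max_n|\xi_n|\le\log\tau$. Propositions~\ref{P:weyl} and~\ref{P:average} give $\int f_\xi\,dP_\zeta\to R_*\int\varphi$, uniformly on $\Xi$. For $A\ge1$ put $f_\xi^A=f_\xi\mathbf 1_{|\eta|\le A}$ and
$$
Z=\sup_{\xi\in\Xi}\Big|\frac1N\sum_jf^A_\xi(\eta_j)-\int f_\xi^A\,dP_\zeta\Big|.
$$
By the strong law of large numbers, the truncation error is eventually as small as we wish if $A$ is large. Changing one $\eta_j$ changes $Z$ by at most $C_A/N$. The bounded differences inequality~\cite{McD89} thus bounds the probability of $|Z-\EE Z|>\varepsilon$ by $2e^{-2N\varepsilon^2/C_A^2}$, and $Z-\EE Z\to0$ almost surely. It is therefore enough to bound $\liminf\EE Z$ below by a positive constant independent of $A$.

Let $\epsilon_j$ be independent uniform signs, independent of the $\eta_j$. Independent centred processes $X_j$ satisfy $\EE\sup|\sum\epsilon_jX_j|\le2\,\EE\sup|\sum X_j|$; see~\cite[Lemma~2.3.6]{vdVW96}. Hence
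\begin{equation}
2\,\EE Z\ge\EE\sup_{\xi\in\Xi}\Big|\frac1N\sum_j\epsilon_jf_\xi^A(\eta_j)\Big|-\frac{C_A}{\sqrt N}.
\label{symm}
\end{equation}
We bound this supremum by coupling the signs to a standard Gaussian vector $\xi$, independent of the $\eta_j$.

\emph{Step 2: linear response.} Let $\omega=2\sqrt\eta\in[1,2]$ and $V=\sqrt\eta\tan((\omega t+\vartheta)/2)$. Then $\vartheta(0)=0$ and $\dot\vartheta=(2/\omega)I(t)(1+\cos(\omega t+\vartheta))$. Consequently
\begin{gather*}
\vartheta(n)-\vartheta(n-1)=\frac{a\xi_n}{\sqrt\tau}\,b_n\big(\omega,\vartheta(n-1)\big)+O\Big(\frac{a^2\xi_n^2}{\tau}\Big),\\
b_n(\omega,\vartheta)=\frac2\omega\int_{n-1}^n\big(1+\cos(\omega t+\vartheta)\big)\,dt .
\end{gather*}
The leading terms are martingale differences, and $b_n$ is bounded and Lipschitz in $\vartheta$. Their orthogonality first gives $\EE_\xi\vartheta(n)^2\le Ca^2$. A second application shows that replacing $b_n(\omega,\vartheta(n-1))$ by $b_n(\omega,0)$ changes the sum by $O(a^2)$ in $L^2$.

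We have $f_\xi(\eta)=G(\omega,\omega\tau+\vartheta(\tau))$, where $G(\omega,\phi)=\sum_{m\in\mathbb Z}\varphi((\pi+2\pi m-\phi)/\omega)$ is smooth, and periodic and nonconstant in $\phi$. Put $b(\omega)=(b_n(\omega,0))_{n\le\tau}$ and $d(\omega)=\partial_\phi G(\omega,\omega\tau)$. Taylor's formula gives
\begin{equation}
\EE_\xi\Big|f_\xi(\eta)-G(\omega,\omega\tau)-\frac{a}{\sqrt\tau}\,d(\omega)\,\xi\cdot b(\omega)\Big|\le Ca^2 .
\label{linear}
\end{equation}
Let $S=\{j\le N:\frac14\le\eta_j\le1\}$ and $\omega_j=2\sqrt{\eta_j}$. Approximating $|\partial_\phi G|$ by trigonometric polynomials in $\phi$ and using the Riemann--Lebesgue lemma, we find $\EE[|d(\omega_j)|\mathbf 1_{j\in S}]\to d_0>0$.

\emph{Step 3: the vectors $b(\omega_j)$ are far from dependent.} Apply the Gram--Schmidt procedure to $b(\omega_j)$, $j\in S$, in order. This gives orthonormal vectors $z_j$ such that $g_j=b(\omega_j)\cdot z_j$ is the distance from $b(\omega_j)$ to the span of the earlier $z_i$. If this distance is zero, choose $z_j$ by any fixed measurable rule. Explicitly,
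$$
b(\omega)=\frac2\omega(1,\dots,1)+\frac{4\sin(\omega/2)}{\omega^2}\,e(\omega),\qquad e_n(\omega)=\cos\big((n-\tfrac12)\omega\big).
$$
Let $\Pi_j$ be the orthogonal projection onto the span of $(1,\dots,1)$ and the earlier $z_i$. It has rank at most $N$ and is independent of $\eta_j$. On $[1,2]$ we have $|e(\omega)|^2=\tau/2+O(1)$ and $4\omega^{-2}\sin(\omega/2)\ge1/2$, so
$$
g_j\ge\tfrac12\big(|e(\omega_j)|-|\Pi_je(\omega_j)|\big).
$$
The functions $e_n$ are orthogonal on $[0,\pi]$, which gives $\int_0^\pi|\Pi_je(\omega)|^2d\omega\le\pi N/2$. Since $\omega_j$ has a bounded density on $[1,2]$, for large $N$ we obtain
\begin{equation}
\EE\big[|d(\omega_j)|\,g_j\mathbf 1_{j\in S}\big]\ge\frac{d_0}{4}\sqrt\tau-C\sqrt N\ge\frac{d_0}{8}\sqrt\tau,
\label{gram}
\end{equation}
provided that $C_0$ is large enough.

\emph{Step 4: the coupling.} For $j\in S$ put $\epsilon_j=\mathrm{sign}\,d(\omega_j)\,\mathrm{sign}(\xi\cdot z_j)$, with $\mathrm{sign}\,0=1$. Draw the other signs independently of everything else. Given the excitabilities, all the $\epsilon_j$ are independent and uniform, as~(\ref{symm}) requires. For $j\in S$,
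$$
\EE_\xi\big[\epsilon_jd(\omega_j)\,\xi\cdot b(\omega_j)\big]=\sqrt{2/\pi}\,|d(\omega_j)|\,g_j,
$$
while the terms with $j\notin S$ have mean zero. By~(\ref{linear}) and~(\ref{gram}),
$$
\EE\,\frac1N\sum_j\epsilon_jf_\xi^A(\eta_j)\ge\sqrt{\frac2\pi}\,\frac{d_0}{8}\,a-Ca^2 .
$$
For small $a$ this is a positive constant independent of $A$. Finally, $f^A_\xi$ is bounded and $\xi\in\Xi$ with probability tending to one. So~(\ref{symm}) gives the required lower bound.~\qed

\section{Discussion}
\label{S:disc}

We have shown that the neural field equation describes the finite spiking ring far beyond the logarithmic time scale. For smooth kernels, and under (A2)--(A4), it does so up to time $N^\beta$ for every $\beta<1$, in every dynamical regime. The self-consistency method is what makes this possible. It separates the response to a given input from the feedback that creates the input, and the response can be controlled for all inputs at once.

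The results have several limits. They compare the network with the field equation window by window. They do not say that one solution is followed throughout, which cannot be expected for a chaotic state or for the phase of a wave. We have not given a convergence rate. The stability assumed in Theorem~\ref{T:stable} must be checked separately, and for the waves of~\cite{OL24} the evidence for it is numerical. We do not know whether $r/(r+1)$ is the best exponent for finite $r$.

Theorem~\ref{T:sharp} uses inputs designed for the particular network. It shows that no argument uniform in the input can go beyond times of order $N$. Whether the autonomous network stays near a stable pattern for much longer remains open.

\section*{Appendix}

We consider~(\ref{riccati}) for a real function $H$ on $\RR$. Its solutions on the Riemann sphere are $w=p/y$, where $(y,p)\ne(0,0)$ solves
\begin{equation}
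\dot y=-Hy-p,\qquad\dot p=(H^2+H+E)y+Hp .
\label{lin}
\end{equation}
This is the quasi-derivative form~\cite{SS99} of $\ddot y+(E+\dot H+H)y=0$. The coefficients lie in $L^2_\loc$. By Gronwall's inequality the solutions are global and depend continuously, locally uniformly in $t$, on $H\in L^4_\loc$, $E$ and the initial data. They are holomorphic in $E$. Moreover,
\begin{equation}
\frac{d}{dt}\Imag(p\overline y)=(\Imag E)\,|y|^2,
\label{wronski}
\end{equation}
so $\overline{\HH}$ is forward invariant when $\Imag E\ge0$.

For $\lambda>0$ and $w\in\overline{\HH}$, put
$$
\Lambda=\log\Big(1-\frac{iw}{\lambda}\Big),\qquad\rho=i\lambda-H-\frac{(H-i\lambda)^2+H+E}{w+i\lambda},
$$
with the principal logarithm. Dividing~(\ref{riccati}) by $w+i\lambda$ shows that, while $w$ is finite,
\begin{equation}
w+H=\dot\Lambda+\rho .
\label{split}
\end{equation}

\begin{proposition}
\label{P:real}
Let $\|H\|_*\le1$ and $E\in\RR$, and let $w$ be a solution with values in $\RR\cup\{\infty\}$.

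(i) The spikes are isolated, and $\pv(w+H)+i\pi\sum_m\delta(t-T^m)=\dot\Lambda+\rho$ as distributions. In particular, if $w(0)$ is finite, the output satisfies
\begin{equation}
\langle\sigma,\varphi\rangle=-\Lambda(0)\varphi(0)+\int_0^\infty(\rho\varphi-\Lambda\dot\varphi)\,dt .
\label{tested}
\end{equation}

In (ii)--(iv), let $\lambda=\sqrt{1+|E|}$.

(ii) On every unit interval, with an absolute constant $C$,
$$
\|\rho\|_{L^2}\le6\lambda,\qquad\int(1+w^2/\lambda^2)^{1/4}dt\le C,\qquad\|\Lambda\|_{L^8}\le C.
$$

(iii) The pair $(\Lambda,\rho)\in L^4_\loc\times L^2_\loc$ depends continuously on $H\in L^4_\loc$, on $E$, and on the value of $w$ at any fixed time.

(iv) Let $w(0)$ be finite and $B=\lambda+\log(1+|w(0)|)$. The solution of $\dot Y+Y=\sigma$ that vanishes for $t<0$ satisfies $\|Y\|_*\le C_1B$, with $C_1$ absolute. It depends continuously in $L^4_\loc$ on $(H,E,w(0))$. For each $A$, the functions $Y(s+\cdot)$ with $s\ge0$, $\|H\|_*\le1$ and $B\le A$ form a relatively compact subset of $L^4(0,1)$.
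\end{proposition}

{\bf Proof:} (i) Near a spike $T$, the function $z=-1/w$ satisfies $\dot z=1+k(t)z$, where $k=-2H+(H^2+H+E)z$ is integrable. Hence $z=(t-T)(1+o(1))$. The spike is therefore isolated, $\Lambda$ has a logarithmic singularity there, and $\Lambda(T+\varepsilon)-\Lambda(T-\varepsilon)\to i\pi$. Integrate~(\ref{split}) by parts outside the intervals $|t-T^m|<\varepsilon$ and let $\varepsilon\to0$.

(ii) Since $|w+i\lambda|\ge\lambda\ge1$, we have $|\rho|\le4\lambda+2H^2$, which gives the first bound. As $|\Imag\Lambda|\le\pi/2$, the imaginary part of the identity in (i) shows that a unit interval contains at most $3\lambda$ spikes. Next,~(\ref{riccati}) implies
$$
\dot w\ge\tfrac12(\lambda^2+w^2)-2\lambda^2-2H^2.
$$
Multiply by $(\lambda^2+w^2)^{-3/4}$ and integrate. On each of the at most $4\lambda$ subintervals without spikes, the left side contributes at most $\int_\RR(\lambda^2+w^2)^{-3/4}dw=C\lambda^{-1/2}$. Thus $\int(\lambda^2+w^2)^{1/4}dt\le C\lambda^{1/2}$, which is the second bound. It implies $\int e^{|\Lambda|/2}dt\le C$, and hence the third.

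(iii) When the data converge, $w$ converges locally uniformly on the sphere. Then $\rho$ converges in $L^2_\loc$ and $\Lambda$ converges almost everywhere. The $L^8$ bound upgrades the latter to convergence in $L^4_\loc$.

(iv) By~(\ref{tested}), for $t>0$,
$$
Y(t)=\Lambda(t)-e^{-t}\Lambda(0)+\int_0^te^{s-t}\big(\rho(s)-\Lambda(s)\big)\,ds .
$$
The bound and the continuity follow from (ii) and (iii). For $B\le A$, the function $Y-\Lambda$ is bounded in $W^{1,2}$ on unit intervals, so it remains to prove compactness for $\Lambda$. The right side of~(\ref{phase}) is bounded in $L^2$, so the phases are equicontinuous. Any sequence of translates thus has a subsequence along which $E$ converges and $w$ converges uniformly on the sphere. By (ii) and Fatou's lemma the limit is finite almost everywhere. Then $\Lambda$ converges in $L^4$, as in (iii).~\qed

The next proposition is a version of the classical construction of the Weyl function; compare~\cite{JM82}. For periodic continuous inputs, existence and uniqueness of the periodic solution are in~\cite{LO23,OL24}.

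\begin{proposition}
\label{P:weyl}
Let $E=\zeta$ and $\|H\|_*\le K$. There is exactly one solution $m[H]:\RR\to\overline{\HH}$ of~(\ref{riccati}). It takes values in a compact set $Q\subset\HH$, and every solution with $w(s)\in\overline{\HH}$ satisfies
$$
|w(t)-m[H](t)|\le Ce^{-c(t-s)}\quad\mbox{for }t\ge s+1 .
$$
Here $Q$, $C$ and $c>0$ depend only on $K$ and $\zeta$. On the set $\|H\|_*\le K$, the map $m$ commutes with time translations and is continuous from $L^4_\loc$ to the topology of locally uniform convergence.
\end{proposition}

{\bf Proof:} Normalize $|y|^2+|p|^2=1$ at time $s$. On $[s,s+1]$ the solutions of~(\ref{lin}) are then uniformly bounded and equicontinuous. We claim that $\int_s^{s+1}|y|^2dt$ has a uniform positive lower bound. Otherwise, after translation, some sequence of solutions would converge uniformly to a pair $(0,p)$. The integrated first equation of~(\ref{lin}) would give $p=0$, contradicting the normalization.

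By~(\ref{wronski}), every time-one map therefore sends $\overline{\HH}$ into the compact set $Q=\{w:\Imag w\ge c'(1+|w|^2)\}$, for some $c'>0$. In the disc model of $\HH$, this set lies in a disc $|z|<k<1$. Apply the Schwarz--Pick lemma to the map divided by $k$. Multiplication by $k$ contracts the hyperbolic metric by the factor $k$, so every time-one map does too.

On $Q$ the hyperbolic and Euclidean distances are comparable. Hence two solutions that lie in $\overline{\HH}$ at time $s$ differ by at most $Ce^{-c(t-s)}$ for $t\ge s+1$. The solutions started from $i$ at times $s\to-\infty$ thus converge to a solution $m[H]$. The same estimate gives uniqueness, and with it translation covariance. The convergence is uniform in $H$, which gives continuity.~\qed

The last proposition is the residue calculation of~\cite{OA08,MPR15}, justified for singular inputs and outputs.

\begin{proposition}
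\label{P:average}
Let $\|H\|_*\le1$ and $\Imag z\ge0$. Let $E$ and $w(0)$ be independent, with laws $P_\zeta$ and $P_z$. Let $w^*$ solve~(\ref{riccati}) with $E=\zeta$ and $w^*(0)=z$. Then $w(t)$ has law $P_{w^*(t)}$ for $t\ge0$, and
$$
\EE\langle\sigma,\varphi\rangle=\int_0^\infty(w^*+H)\varphi\,dt\quad\mbox{for all }\varphi\in C_c^\infty(\RR).
$$
\end{proposition}

{\bf Proof:} By~(\ref{lin}), $y$ cannot vanish on an interval. So~(\ref{wronski}) shows that $w^*(t)\in\HH$ for $t>0$. We use Poisson's formula: if $g$ is bounded and holomorphic in $\HH$ and continuous up to $\RR$, then $\int g\,dP_z=g(z)$. Apply it, in $E$ and in $w(0)$, to $\big((w(t)-i)/(w(t)+i)\big)^n$ for $n\ge0$. These moments determine the law of $w(t)$, and they agree with those of $P_{w^*(t)}$.

For the output, use~(\ref{tested}) with $\lambda=1$. Multiply it by $(1-i\varepsilon E)^{-1}$, and replace $\Lambda$ by $\Lambda-\log(1-ihw)$, where $0<\varepsilon,h<1$. At each time every term is now a bounded holomorphic function of $E$ and $w(0)$ in $\HH$, continuous up to $\RR$, with bound $C_{\varepsilon,h}(1+H(t)^2)$. Its expectation is therefore its value at $(\zeta,z)$.

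Let $h\to0$. For real $w$ the modified logarithm is bounded by $2|\Lambda|$. This is integrable, because $\EE|\Lambda(0)|<\infty$ and Proposition~\ref{P:real}(ii) gives $\int|\Lambda|\,dt\le C\log(2+|E|)$ on unit intervals. Using~(\ref{split}) for $w^*$, we obtain
$$
\EE\,\frac{\langle\sigma,\varphi\rangle}{1-i\varepsilon E}=\frac{1}{1-i\varepsilon\zeta}\int_0^\infty(w^*+H)\varphi\,dt .
$$
By Proposition~\ref{P:real}, $|\langle\sigma,\varphi\rangle|\le C\big(\sqrt{1+|E|}+\log(1+|w(0)|)\big)$, which is integrable. Dominated convergence as $\varepsilon\to0$ completes the proof.~\qed

\end{document}
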